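# A Short Proof that Chernoff's Procedure A Is Asymptotically Optimal for All Moments of the Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vaidhiyan, Arun and Sundaresan showed that Chernoff's Procedure A for active sequential hypothesis testing asymptotically minimizes every moment of order $m\ge1$ of the decision delay, as the error tolerances vanish at a common logarithmic rate. We give a short, self-contained proof. Its main step is that one explicit function of the posterior odds contracts in expectation at every sample, whether or not the leading hypothesis is correct. With finitely many simple hypotheses and actions, the proof needs only that the relative entropies are finite and that each pair of hypotheses is distinguished by some action. It thus removes the second-moment and positivity assumptions of the original theorem. The removal of the latter was conjectured by Vaidhiyan and Sundaresan.**

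## I. Introduction

In the experiments of Sripati and Olson [1], a subject searches a display for the one image that differs from the rest. Vaidhiyan, Arun and Sundaresan [2] modeled the subject as a controller who decides, after each glance, where to look next and whether to stop. This is an instance of active sequential hypothesis testing (ASHT).

The classical policy for ASHT is Chernoff's *Procedure A* [3]. It chooses each action as if the most probable hypothesis were true, and stops when the posterior odds of that hypothesis reach a threshold $L$. The main theorem of [2] says that, under hypothesis $H_i$, the $m$th moment of the delay is asymptotic to $(\log L/D_i)^m$ for an explicit rate $D_i$, and that no equally reliable policy does better to first order. This paper gives a simpler proof of that theorem.

*a) Prior Work:* Chernoff [3] treated the expected delay, assuming that every action distinguishes every pair of hypotheses. The theorem of [2] covers all moments. It assumes finite second moments of the log-likelihood ratios, and a positivity condition: each mixed action used by the policy distinguishes every pair. The full achievability proof is omitted in [2].

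A detailed proof for the expected delay, covering a family of policies that includes Procedure A, is given by Vaidhiyan and Sundaresan [4]. It follows Chernoff's plan. First, the last time at which a wrong hypothesis leads is shown to have an exponential tail. Next, each log-likelihood ratio is split into a martingale and a drift. Finally, exponential bounds are proved for each part, with the initial period of wrong leaders treated separately.

Nitinawarat, Atia and Veeravalli [5] avoid the positivity condition by adding forced exploration to the policy, and Naghshvar and Javidi [6] by adding an exploration phase. It is conjectured in [4, Sec. II-C] that the unmodified Procedure A is asymptotically optimal whenever each pair of hypotheses is distinguished by some action. That paper points to Cohen and Zhao [7] for the special case of anomaly detection.

*b) Our contribution:* We replace the staged achievability argument by a single one-step inequality. Let $R_j$ be the posterior odds of $H_j$ against the true hypothesis $H_i$, and put
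$$V=\sum_{j\ne i}\left(R_j^{\,s}+R_j^{1/2}\right)$$
with $s>0$ small. When the leader is correct, every term contracts at nearly the optimal rate or faster. When the leader is wrong, its square-root term is at least a fixed fraction of $V$, and the contraction of that term alone suffices. Markov's inequality then bounds all moments at once. No settling time, martingale decomposition or law of large numbers is needed. The proof requires only finite relative entropies and pairwise distinguishability, so it also establishes the conjecture of [4].

Several ingredients are borrowed. Bounds on fractional powers of likelihood ratios are used in [3] and [4]. The closest precursor of $V$ that we know is the sum of $s$th powers of posterior probabilities with which Kartik, Nayyar and Mitra [8] design fixed-horizon policies. The fact that a hypothesis's own mixed action distinguishes it from all others enters the constants of [6, Prop. 2]. Our lower bound is the standard change-of-measure argument, as in [9, Lem. 1], followed by Jensen's inequality as in [2]. What we add is the combination of two exponents, which makes the contraction hold at every step.

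*c) Organization:* Sections II-A through II-C describe the model. Section II-D proves the lower bound, and Section II-E proves achievability and the main theorem. Section III applies the theorem to visual search.

## II. The ASHT Problem

### A. Basic Notation

There are $M\ge2$ hypotheses $H_1,\dots,H_M$ and a finite set $\mathcal A$ of actions. Under $H_i$, given the past and the action $A_n=a$, the observation $X_n$ has density $q_i^a$ with respect to a measure $\mu$. We write $P_i$ and $E_i$ for probability and expectation under $H_i$. The log-likelihood ratios are
$$Z_{ij}(n)=\sum_{l=1}^n\log\frac{q_i^{A_l}(X_l)}{q_j^{A_l}(X_l)} .$$
Fix a prior with $p_j(0)>0$ for all $j$. By Bayes' rule, the posterior probabilities satisfy
$$\frac{p_j(n)}{p_i(n)}=\frac{p_j(0)}{p_i(0)}\,e^{-Z_{ij}(n)}. \tag{1}$$

At each time $n\ge0$, a policy either stops and declares a hypothesis, or selects a *mixed action*, that is, a distribution on $\mathcal A$ from which $A_{n+1}$ is drawn. Let $\mathcal F_n$ be the history up to and including this choice, with any randomization used to make it, but before $A_{n+1}$ is drawn. The stopping time is $\tau$ and the decision is $d$.

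Define
$$D_i=\max_{\lambda}\ \min_{j\ne i}\ \sum_{a}\lambda(a)\,D(q_i^a\|q_j^a), \tag{2}$$
where $\lambda$ ranges over mixed actions and $D(\cdot\|\cdot)$ is relative entropy. Let $\lambda_i$ be any maximizer. We say that $\lambda$ *separates* $i$ and $j$ if it gives positive probability to an action $a$ for which $q_i^a$ and $q_j^a$ define different laws. This relation is symmetric in $i$ and $j$.

### B. Assumptions

We assume throughout:

**(I′)** $D(q_i^a\|q_j^a)<\infty$ for all $i,j,a$.

**(II′)** For all $i\ne j$, there is an action $a$ with $D(q_i^a\|q_j^a)>0$.

Assumption (I) of [2] asks for square-integrable log-likelihood ratios, and implies (I′). Assumption (II) of [2] asks that every $\lambda_k$ separate every pair $i\ne j$, and implies (II′).

Taking $\lambda$ uniform in (2) shows that $0<D_k<\infty$ for every $k$. Consequently,
$$\lambda_k\text{ separates $k$ from every other hypothesis.} \tag{3}$$

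By (I′), the laws of an observation under a given action are mutually absolutely continuous. If $X\sim q_i^a$ and $\ell=\log(q_i^a(X)/q_j^a(X))$, then $E e^{-\ell}=1$ and $E\ell=D(q_i^a\|q_j^a)<\infty$. In particular, $\ell$ is integrable.

The policy does not depend on the hypothesis, so $dP_j/dP_i=e^{-Z_{ij}(n)}$ on $\mathcal F_n$. Summing over the events $\{\tau=n\}$ gives
$$E_i\big[e^{-Z_{ij}(\tau)};B\big]=P_j(B)\qquad\text{for } B\in\mathcal F_\tau,\ B\subseteq\{\tau<\infty\}. \tag{4}$$

### C. Performance Criterion

For $\alpha\in(0,1)^M$, let $\|\alpha\|=\max_j\alpha_j$. Let $\Delta(\alpha)$ be the set of policies with $P_j(d\ne j)\le\alpha_j$ for all $j$, where failure to stop counts as an error. The goal is to minimize $E_i[\tau^m]$ over $\Delta(\alpha)$, for every $i$ and every real $m\ge1$.

### D. Lower Bound

**Proposition 2.1:** Assume (I′) and (II′). Fix $i$ and put $b=\min_{j\ne i}\log(1/\alpha_j)$. Every policy in $\Delta(\alpha)$ satisfies, for all $m\ge1$,
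$$\big(E_i[\tau^m]\big)^{1/m}\ \ge\ E_i[\tau]\ \ge\ \frac{(1-\alpha_i)\,b-\log2}{D_i}.$$

*Proof:* The first inequality is Jensen's. For the second, we may assume $E_i[\tau]<\infty$. Let $N_a$ be the number of times action $a$ is used. The event $\{\tau\ge n,\ A_n=a\}$ is determined before $X_n$ is drawn, and the increments of $Z_{ij}$ are integrable. Summing over $n$ therefore gives Wald's identity
$$E_i[Z_{ij}(\tau)]=\sum_aE_i[N_a]\,D(q_i^a\|q_j^a).$$
Since $\sum_aE_i[N_a]=E_i[\tau]$, definition (2) provides a $j\ne i$ with $E_i[Z_{ij}(\tau)]\le D_iE_i[\tau]$.

For this $j$, put $Y=b\,\mathbf 1\{d=i\}-Z_{ij}(\tau)$. By (4), $E_i[e^Y]\le e^b\alpha_j+1\le2$. Jensen's inequality yields
$$\log 2\ \ge\ E_i[Y]\ \ge\ (1-\alpha_i)\,b-D_iE_i[\tau].\qquad\blacksquare$$

### E. Achievability: Procedure A and Related Policies

**Policy $\pi_{PA}(L)$.** Fix $L\ge1$. At time $n$:

- Let $\theta(n)$ maximize $p_j(n)$ over $j$, with ties broken in any way.
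- If $p_{\theta(n)}(n)\ge L/(1+L)$, stop and declare $\theta(n)$.
- Otherwise, draw $A_{n+1}$ from $\lambda_{\theta(n)}$.

Denote the stopping time by $\tau_{PA}(L)$. For the analysis, we let sampling continue forever by the rule $A_{n+1}\sim\lambda_{\theta(n)}$. The resulting process does not depend on $L$.

The error bound is the usual one, stated in [2, Prop. 2.3].

**Proposition 2.2:** Assume (I′) and (II′). Under $\pi_{PA}(L)$,
$$P_i(\tau<\infty,\ d\ne i)\le\frac1{p_i(0)(1+L)} .$$

*Proof:* Summing (1) over $j$ and applying (4) gives $E_i[1/p_i(\tau);\tau<\infty]\le1/p_i(0)$. A wrong decision forces $1/p_i(\tau)\ge1+L$. Apply Markov's inequality. $\blacksquare$

The next lemma is the heart of the proof. Fix the true hypothesis $i$, and write $R_j(n)=p_j(n)/p_i(n)$.

**Lemma 2.3:** Assume (I′) and (II′), and let $0<c<D_i$. There is an $s\in(0,1/2]$ such that
$$V_n=\sum_{j\ne i}\left(R_j(n)^s+R_j(n)^{1/2}\right)$$
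satisfies $E_i[V_{n+1}\mid\mathcal F_n]\le(1-sc)\,V_n$ for all $n\ge0$.

*Proof:* For $0<t<1$, put
$$\varphi_j(t,\lambda)=\sum_a\lambda(a)\int(q_i^a)^{1-t}(q_j^a)^t\,d\mu .$$
By (1),
$$E_i\big[R_j(n+1)^t\mid\mathcal F_n\big]=\varphi_j(t,\lambda_{\theta(n)})\,R_j(n)^t .$$
By Hölder's inequality, $\varphi_j(t,\lambda)\le1$, with strict inequality if $\lambda$ separates $i$ and $j$. So no term of $V_n$ increases in conditional mean. Moreover, by (3) there is a $\delta>0$ such that
$$\varphi_j(\tfrac12,\lambda_i)\le1-\delta\quad\text{and}\quad\varphi_j(\tfrac12,\lambda_j)\le1-\delta\qquad\text{for all }j\ne i. \tag{5}$$

For any real $\ell$, the quotient $(1-e^{-t\ell})/t$ increases to $\ell$ as $t\downarrow0$. When $\ell$ is a one-step log-likelihood ratio, this quotient is integrable at $t=1$. Monotone convergence gives
$$\lim_{t\downarrow0}\frac{1-\varphi_j(t,\lambda_i)}{t}=\sum_a\lambda_i(a)D(q_i^a\|q_j^a)\ge D_i>c .$$
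We can therefore choose $s\in(0,1/2]$ so small that
$$sc\le\frac{\delta}{2M}\quad\text{and}\quad\varphi_j(s,\lambda_i)\le1-sc\quad\text{for all }j\ne i. \tag{6}$$

*Case 1: $\theta(n)=i$.* By (5) and (6), every term of $V_n$ is multiplied in conditional mean by at most $1-sc$.

*Case 2: $\theta(n)=k\ne i$.* Then $R_k(n)\ge1$, and $R_k(n)\ge R_j(n)$ for all $j$. Hence each term of $V_n$ is at most $R_k(n)^{1/2}$, so $R_k(n)^{1/2}\ge V_n/(2M)$. The action is drawn from $\lambda_k$, so (5) applies to the term $R_k(n)^{1/2}$. The other terms do not increase in conditional mean. Thus
$$E_i[V_{n+1}\mid\mathcal F_n]\le V_n-\delta R_k(n)^{1/2}\le\Big(1-\frac\delta{2M}\Big)V_n\le(1-sc)V_n.\qquad\blacksquare$$

**Proposition 2.4:** Assume (I′) and (II′). Let $0<c<D_i$, and take $s$ and the constant $V_0$ from Lemma 2.3. For all $L\ge1$ and all integers $n\ge0$,
$$P_i\big(\tau_{PA}(L)>n\big)\le V_0\,L^s e^{-scn}. \tag{7}$$
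Consequently, for each $m\ge1$ there is a constant $C$, independent of $L$, such that
$$\big(E_i[\tau_{PA}(L)^m]\big)^{1/m}\le\frac{\log L}{c}+C. \tag{8}$$

*Proof:* If $\tau_{PA}(L)>n$, then $p_i(n)<L/(1+L)$, that is, $\sum_{j\ne i}R_j(n)>1/L$. Since $x\mapsto x^s$ is subadditive, this gives $V_n>L^{-s}$. Lemma 2.3 gives $E_i[V_n]\le V_0e^{-scn}$, and (7) follows from Markov's inequality.

Put $U=(\tau_{PA}(L)-1-c^{-1}\log L)^+$. For $x\ge0$, apply (7) with $n=\lfloor x+1+c^{-1}\log L\rfloor$ to get $P_i(U>x)\le V_0e^{-scx}$. Hence $E_i[U^m]\le V_0\,\Gamma(m+1)(sc)^{-m}$ for every $L\ge1$. Minkowski's inequality now gives (8). $\blacksquare$

**Theorem 2.5:** Assume (I′) and (II′). Let $\alpha=\alpha(L)$ satisfy
$$\alpha_j\ge\frac1{p_j(0)(1+L)}\ \text{ for all }j,\qquad\lim_{L\to\infty}\frac{\log(1/\|\alpha\|)}{\log L}=1. \tag{9}$$
Then $\pi_{PA}(L)\in\Delta(\alpha)$, and for every $i$ and every $m\ge1$,
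$$\lim_{L\to\infty}\ \inf_{\pi\in\Delta(\alpha)}E_i^\pi\left[\Big(\frac{\tau}{\log L}\Big)^m\right]=\lim_{L\to\infty}E_i\left[\Big(\frac{\tau_{PA}(L)}{\log L}\Big)^m\right]=\frac1{D_i^m}.$$

*Proof:* By (7), the policy stops almost surely under each hypothesis. Proposition 2.2 then shows that it lies in $\Delta(\alpha)$. So the infimum is at most the value for $\pi_{PA}(L)$.

By Proposition 2.1 and (9), the lower limit of the infimum is at least $D_i^{-m}$. By (8), the upper limit of the value for $\pi_{PA}(L)$ is at most $c^{-m}$ for every $c<D_i$. Let $c\uparrow D_i$. $\blacksquare$

This contains [2, Th. 2.5], where "(III)" is a misprint for (II). The first condition in (9) is condition (8) of [2]. The second holds, for example, when the first holds with equality or up to a bounded factor. It is implicit in [2], whose proof uses it to express the lower bound in terms of $\log L$. It cannot be dropped: if all $\alpha_j=L^{-1/2}$, then a threshold of order $L^{1/2}$ is admissible, and the delay is asymptotically halved.

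The same proof covers two related policies, again under (I′) and (II′).

*Remark 1 (the version in [4]):* The conjecture in [4] concerns Procedure A with the maximum-likelihood leader, which corresponds to a uniform prior. That version stops when $Z_{\theta(n)j}(n)\ge\log((M-1)L)$ for all $j\ne\theta(n)$.

Let $L>1$. Until the policy stops, some $j\ne i$ has $R_j(n)>1/((M-1)L)$. So Proposition 2.4 holds with $(M-1)L$ in place of $L$. A wrong decision forces $\sum_{j\ne i}R_j(\tau)\ge(M-1)L$, and this sum has mean at most $M-1$ by (4). The error probability is therefore at most $1/L$. With Proposition 2.1, this gives the conclusion of Theorem 2.5 for $\alpha_j=1/L$. The case $m=1$ is the conjecture.

*Remark 2 (Policy-NJ):* The policy of Naghshvar and Javidi, in the form considered in [2], has the same stopping rule as $\pi_{PA}(L)$ and a fixed parameter $\tilde p\in(1/2,1)$. It samples from $\lambda_l$ if some $p_l(n)\ge\tilde p$, and uniformly otherwise. Only Lemma 2.3 needs adjusting.

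Put $\eta=(1-\tilde p)/M$. Decrease $\delta$ so that (5) also holds with the uniform distribution in place of $\lambda_j$, and require $sc\le\delta\sqrt\eta/(2M)$ in (6). If $p_i(n)\ge\tilde p$, Case 1 applies. Otherwise, let $k\ne i$ maximize $R_k(n)$. Then $R_k(n)\ge\eta$, so each term of $V_n$ is at most $\eta^{-1/2}R_k(n)^{1/2}$. The mixed action is either $\lambda_k$ or uniform, so Case 2 gives the factor $1-\delta\sqrt\eta/(2M)\le1-sc$. Theorem 2.5 thus holds for this policy too.

## III. An Application to Visual Search

In the model of [2], there are $W\ge3$ locations. One shows the oddball image and the others show the distractor. An action selects a location, and the observation has density $f_1$ or $f_2$ according as image $I_1$ or $I_2$ is there. For $i\le W$, hypothesis $H_i$ places the oddball $I_1$ at location $i$, and $H_{W+i}$ places the oddball $I_2$ there.

Suppose that $g=D(f_1\|f_2)$ and $h=D(f_2\|f_1)$ are finite and positive. Then (I′) and (II′) hold, so Theorem 2.5 applies. The rates were stated without proof in [2, Th. 3.1], and we include a derivation.

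**Theorem 3.1:** Let $W\ge3$, $0<g,h<\infty$ and $i\le W$. An optimal mixed action puts mass $x$ on location $i$ and mass $y=(1-x)/(W-1)$ on each other location, as follows. If $g\le h/(W-1)$, then $x=0$ and $D_i=h/(W-1)$. Otherwise,
$$x=\frac{(W-3)h}{(W-1)g+(W-3)h},\qquad D_i=\frac{(W-2)gh}{(W-1)g+(W-3)h}.$$
For $H_{W+i}$, interchange $g$ and $h$.

*Proof:* Let $\lambda$ be any mixed action, and put $x=\lambda(i)$ and $y=(1-x)/(W-1)$. For $l\le W$ with $l\neq i$, the sum in (2) equals

- $xg+\lambda(l)h$ against $H_l$;
- $(1-x-\lambda(l))h$ against $H_{W+l}$;
- $xg+(1-x)h$ against $H_{W+i}$.

The third quantity is at least the first. Averaging the first two over $l$ shows that the minimum in (2) is at most
$$\min\{\,xg+yh,\ (W-2)yh\,\},$$
with equality when $\lambda(l)=y$ for all $l\ne i$.

Both entries are affine in $x$. The second is decreasing, is at least the first at $x=0$, and is below the first at $x=1$. The first has slope $g-h/(W-1)$. If this slope is at most zero, then $x=0$ is optimal. Otherwise the optimum is at the crossing point $xg=(W-3)yh$, which gives the stated values. $\blacksquare$

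The weaker assumptions already matter for $W=3$. There the proof shows that every optimal $\lambda_3$ has $\lambda_3(3)=0$. Hypotheses $H_1$ and $H_5$ correspond to the displays $(I_1,I_2,I_2)$ and $(I_1,I_2,I_1)$, which differ only at location 3. So $\lambda_3$ does not separate them, and Assumption (II) of [2] fails. Theorem 2.5 nevertheless shows that Procedure A is asymptotically optimal for every moment of order $m\ge1$.
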